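# An efficient approximation scheme for the interval data minmax regret spanning tree problem in minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the interval data minmax regret spanning tree problem has an efficient polynomial time approximation scheme in planar graphs and, more generally, in graphs excluding any fixed minor. No assumption is made on the intervals. Unless P = NP, the scheme cannot be made fully polynomial, even in planar graphs. Perfect matchings behave differently: in planar bipartite graphs of max degree 3, every constant ratio below 4/3 is NP-hard to achieve, and so is every constant ratio below 2 under the Unique Games Conjecture. For bounded treewidth, we solve the spanning tree problem in polynomial time, and we give pseudopolynomial algorithms and fully polynomial schemes for shortest paths and perfect matchings. This proves a conjecture of Escoffier, Monnot and Spanjaard.

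*Key words:* Robust optimization; Interval data; Spanning tree; Perfect matching; Approximation scheme; Graph minors

## 1. Introduction

When the weights of a network are only known to lie in intervals, a common goal is a solution that is never far from optimal, whichever weights occur [20]. This is the *minmax regret* criterion. We study it for minimum spanning trees (RST), for shortest paths in directed graphs (RSP), and for minimum weight perfect matchings in bipartite or arbitrary graphs (RBPM and RPM). Our question is which graph structures allow the minmax regret to be approximated arbitrarily well.

An instance $\mathcal I$ consists of a graph $G=(V,E)$ with $n$ vertices and $m$ edges, a nonempty family of feasible solutions $\pi\subseteq E$, and an interval $[l_e,u_e]$ for each edge. Loops and parallel edges are allowed. The bounds in an input are nonnegative integers, but our proofs also use real bounds. The *width* of $e$ is $d_e=u_e-l_e$. For a weight vector $x$, we write $x(Z)=\sum_{e\in Z}x_e$, and $opt(x)$ is the minimum of $x(\pi)$ over feasible $\pi$. The *max regret* of $\pi$ is
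$$R(\pi)=\max_{l\le x\le u}\big(x(\pi)-opt(x)\big).$$
We look for a solution $\pi^*$ of minimum max regret $R^*$. For $Z\subseteq E$, let $a^Z$ be the scenario equal to $l$ on $Z$ and to $u$ elsewhere, and let $b^Z$ be equal to $u$ on $Z$ and to $l$ elsewhere. Then $R(\pi)=u(\pi)-opt(b^\pi)$ [3].

RST is strongly NP-hard [2,4]. Kasperski and Zieliński [13] showed that a *midpoint solution*, that is, an optimal solution for $(l+u)/2$, has max regret at most $2R^*$. We know of no better published ratio for RST, even in planar graphs. In general graphs, RST has no polynomial time approximation scheme (PTAS) unless P = NP [21,16], and RBPM is hard to approximate below 4/3 under the Unique Games Conjecture [16].

Positive structural results concern graphs close to trees. RSP is pseudopolynomial in series-parallel graphs [14]. Escoffier, Monnot and Spanjaard [8] obtained pseudopolynomial algorithms for RSP and RBPM when both treewidth and max degree are bounded, and conjectured that the degree bound is unnecessary.

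Our main result is that, in graphs with no $K_h$ minor, RST can be approximated within $1+\varepsilon$ in time $f(h,\varepsilon)|\mathcal I|^{O(1)}$. Such an algorithm is called an efficient PTAS (EPTAS). A minor-closed class either has bounded treewidth or contains all planar graphs [26], so the following table covers every such class. Its negative entries assume P ≠ NP, and FPTAS stands for a fully polynomial scheme.

| Minor-closed class | RST | RBPM and RPM |
|---|---|---|
| Bounded treewidth | polynomial | FPTAS |
| Contains all planar graphs, but not all graphs | **EPTAS**, no FPTAS | no constant ratio below 4/3 (below 2 under the Unique Games Conjecture) |
| All graphs | no PTAS [21,16] | as in the previous row |

Section 2 rewrites minmax regret as an unconstrained problem. Section 3 gives the EPTAS, and shows that in the same graphs the local optima for exchanges of bounded size are nearly optimal. Section 4 proves the lower bounds in planar graphs. Section 5 treats bounded treewidth and settles the conjecture of [8].

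## 2. Removing the feasibility constraint

We will modify a solution in many places independently, which does not preserve feasibility. We therefore work with a function defined on all sets $Z\subseteq E$:
$$F(Z)=d(Z)+opt(a^Z)-opt(b^Z).$$
The symbol $\triangle$ denotes symmetric difference.

**Proposition 1** *For any family of feasible solutions, any real intervals, any feasible $\pi,\pi'$ and any $Z\subseteq E$:*

*(a) $F(\pi)\le R(\pi)$, with equality if $\pi$ is optimal for $a^\pi$;*

*(b) $R(\pi)\le d(Z)+a^Z(\pi)-opt(b^Z)$, so that $R(\pi)\le F(Z)$ if $\pi$ is optimal for $a^Z$;*

*(c) $d(\pi\triangle\pi')\le R(\pi)+R(\pi')$.*

*In particular, $\min_Z F(Z)=F(\pi^*)=R^*$.*

**Proof.** For (a), use $opt(a^\pi)\le a^\pi(\pi)=l(\pi)$. For (b), the vector $b^\pi$ is smaller than $b^Z$ only on $Z\setminus\pi$, so $opt(b^\pi)\ge opt(b^Z)-d(Z\setminus\pi)$. Combine this with $u(\pi)=a^Z(\pi)+d(Z\cap\pi)$. For (c), add the inequality $R(\pi)\ge u(\pi\setminus\pi')-l(\pi'\setminus\pi)$ to the symmetric one. □

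## 3. Upper bounded Hadwiger number

The *Hadwiger number* of a graph is the order of its largest complete minor. It is at most 2 for a tree, at most $k+1$ for a graph of treewidth $k$, and at most 4 for a planar graph. In this section $G$ is connected and has no $K_h$ minor, where $h\ge4$.

Cutting $G$ along small separators, as in [22], is not enough for RST. The regret may be tiny compared with the total width, and the widths may be of very different magnitudes. Moreover, $F$ involves two minimum spanning trees, which may connect the same edges in unrelated ways. The proof below deals with these three obstacles in turn. Sparsifying before decomposing follows the plan of Klein [19]. We also use the divisions of Frederickson [9] and a shifting argument in the spirit of Baker [5].

We need three facts, valid whenever the feasible solutions are the bases of a matroid with rank function $\mathrm{rk}$. The greedy base for $x$ has exactly $\mathrm{rk}\{e:x_e\le\tau\}$ elements of weight at most $\tau$. Hence
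$$opt(x)-opt(y)=\int_{\mathbb R}\big(\mathrm{rk}\{e:y_e\le\tau\}-\mathrm{rk}\{e:x_e\le\tau\}\big)\,d\tau. \tag{1}$$
Let $\beta_e(x)\in[-\infty,+\infty]$ be the infimum of the values $\tau$ such that $\{f\ne e:x_f\le\tau\}$ spans $e$. By (1),
$$\text{raising } x_e \text{ from } t \text{ to } t' \text{ increases } opt \text{ by the length of } [t,t']\cap(-\infty,\beta_e(x)). \tag{2}$$
Finally, put $\mathrm{inc}(x,p)=opt(x+p)-opt(x)$, and let $\|p\|_0$ be the number of nonzero coordinates of $p$. Then
$$|\mathrm{inc}(x+p',p)-\mathrm{inc}(x,p)|\le 2\,\|p\|_0\,\|p'\|_\infty. \tag{3}$$
For $\|p\|_0=1$ this follows from (2), since adding $p'$ moves both the interval and $\beta_e$ by at most $\|p'\|_\infty$. The general case follows by adding the coordinates of $p$ one at a time. Note that the left side of (3) is symmetric in $p$ and $p'$.

**Proposition 2** *For every $\varepsilon\in(0,1]$, RST can be approximated within $1+\varepsilon$ in graphs with no $K_h$ minor, deterministically and in time $f(h,\varepsilon)|\mathcal I|^{O(1)}$. For fixed $h$, one can take $f=2^{2^{O(\varepsilon^{-2}\log(2/\varepsilon))}}$.*

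**Proof.** Let $\pi$ be any spanning tree that is optimal for $a^\pi$, and put
$$\Phi(S)=F(\pi\triangle S)-F(\pi)\qquad(S\subseteq E).$$
We make two claims, in which $\alpha_h$ depends only on $h$.

**(i)** For every integer $q\ge1$, one can compute in polynomial time a set $K\subseteq E$ with $d(K)\le C\,R(\pi)$, where $C=4(\alpha_h+3)2^q(q+3)$, and with the following property. For every $S\subseteq E$, there is $S'\subseteq K$ such that $\Phi(S')\le\Phi(S)+4d(S)/2^q$.

**(ii)** For every $\gamma\in(0,1]$ and $D\subseteq E$, one can compute in polynomial time a partition $\mathcal P$ of $D$ into sets of at most $r=h^3\,2^{O(1/\gamma)}$ edges such that
$$\Big|\Phi(S)-\sum_{P\in\mathcal P}\Phi(S\cap P)\Big|\le\gamma\,\big(d(D)+R(\pi)\big)\qquad\text{for all }S\subseteq D. \tag{4}$$

Assume the claims, and take for $\pi$ a midpoint tree. It remains optimal when its own edges become lighter and the others heavier, so it is optimal for $a^\pi$. We have $R(\pi)\le2R^*$, and $d(\pi\triangle\pi^*)\le3R^*$ by Proposition 1(c).

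Apply (i) with the least $q$ such that $2^q\ge24/\varepsilon$. Taking $S=\pi\triangle\pi^*$ shows that some $S'\subseteq K$ satisfies $F(\pi\triangle S')\le(1+\varepsilon/2)R^*$. Next apply (ii) with $D=K$ and $\gamma=\varepsilon/(8C+8)$. The right side of (4) is then at most $\varepsilon R^*/4$.

For each $P\in\mathcal P$, find by enumeration a set $S_P\subseteq P$ minimizing $\Phi$. This takes $O(2^rm)$ minimum spanning tree computations in all. The union $\hat S$ of these sets satisfies
$$\Phi(\hat S)\le\sum_P\Phi(S_P)+\frac{\varepsilon R^*}4\le\sum_P\Phi(S'\cap P)+\frac{\varepsilon R^*}4\le\Phi(S')+\frac{\varepsilon R^*}2 .$$
So $Z=\pi\triangle\hat S$ has $F(Z)\le(1+\varepsilon)R^*$. We output a minimum spanning tree for $a^Z$ and conclude by Proposition 1(b). The running time follows from $1/\gamma=O(\varepsilon^{-2}\log(2/\varepsilon))$ for fixed $h$.

***Proof of (i).*** We first treat the elements outside $\pi$, and then use matroid duality. Put $\lambda=2^q$. Consider any matroid with real intervals and a base $\pi$. Suppose that the size of each of its simple minors is at most $\alpha$ times the rank of that minor. We construct $K^+\subseteq E\setminus\pi$ with
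$$d(K^+)\le4\alpha\lambda(q+3)R(\pi), \tag{5}$$
such that every $Z\subseteq E$ can be changed into a set $Z'$ satisfying
$$Z'\cap\pi=Z\cap\pi,\qquad Z'\setminus\pi\subseteq K^+,\qquad F(Z')\le F(Z)+4d(Z\setminus\pi)/\lambda. \tag{6}$$

*Construction.* To each $f\notin\pi$ with $d_f>0$ we assign a pair $(\eta,t)$. Here $\eta$ is the number of the form $2^i$, $i\in\mathbb Z$, with $\lambda\eta\le d_f<2\lambda\eta$, and $t$ is the multiple of $\eta$ with $l_f+\eta\le t<l_f+2\eta$. Let $E_{\eta,t}$ be the set of elements with this pair, and let $U_t=\{e:u_e\le t\}$. These two sets are disjoint, as $\lambda\ge2$.

Contract $U_t$ and restrict to $E_{\eta,t}$. In each parallel class of non-loop elements of this minor, choose an element of least width as the *representative*. Let $K_{\eta,t}$ be the set of representatives, and let $K^+$ be the union of all the sets $K_{\eta,t}$.

*Proof of (6).* Let $f\in E_{\eta,t}\setminus K^+$, and let $f'$ be its representative if $f$ is not a loop of the minor. Consider a scenario $x$, with $x_{f'}=l_{f'}$ if $f'$ exists. Then $f$ is spanned by other elements of weight at most $t$. By (2), moving $x_f$ between $l_f$ and $u_f$ changes $opt$ by at most $t-l_f<2\eta$.

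We now remove from $Z$, one at a time, its elements $f$ outside $\pi\cup K^+$. If $d_f=0$, this does not affect $F$. Otherwise there are two cases.

- Suppose that $f$ is a loop of its minor, or that $f'\in Z$. Delete $f$ from $Z$. Then $d(Z)$ decreases by $d_f$, $opt(a^Z)$ increases by at most $2\eta$, and $opt(b^Z)$ decreases by at most $d_f$.
- Suppose that $f'\notin Z$. Replace $f$ by $f'$, which does not increase $d(Z)$. In $a^Z$, first lower $f'$ and then raise $f$: the optimum increases by at most $2\eta$. In $b^Z$, first lower $f$ and then raise $f'$: the optimum decreases by at most $2\eta$.

In both cases $F$ increases by at most $4\eta\le4d_f/\lambda$. This proves (6).

*Proof of (5).* After contraction of $U_t$, the set $K_{\eta,t}$ forms a simple minor. Let $J_{\eta,t}$ be a base of it, and let $J_\eta=\bigcup_tJ_{\eta,t}$. Then
$$d(K^+)\le2\alpha\lambda\sum_\eta\eta|J_\eta|. \tag{7}$$
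For $J\subseteq E\setminus\pi$, put $\Gamma(J)=opt(u)-opt(a^J)$. Since $opt(u)\le u(\pi)$ and $a^J\ge b^\pi$, we have $\Gamma(J)\le R(\pi)$.

For $\tau\in(t-\eta,t)$, the elements of $J_{\eta,t}$ have lower bound at most $\tau$, and they are independent after contraction of $U_\tau\subseteq U_t$. For fixed $\eta$ the intervals $(t-\eta,t)$ are disjoint, so (1) gives $\Gamma(J_\eta)\ge\eta|J_\eta|$.

Group the values $\eta=2^i$ according to $i$ modulo $q+3$. Within one group, add the sets $J_\eta$ in increasing order of $\eta$. When $J_\eta$ is added, all earlier elements have width less than $2\lambda\eta/2^{q+3}=\eta/4$. By (3), $\Gamma$ increases by at least
$$\Gamma(J_\eta)-2|J_\eta|\eta/4\ \ge\ \eta|J_\eta|/2.$$
Thus each group contributes at most $2R(\pi)$ to the sum in (7), which proves (5).

*Duality.* Give the dual matroid the intervals $[-u_e,-l_e]$. Its optimum under $-x$ is $opt(x)-x(E)$, so its base $E\setminus\pi$ has max regret $R(\pi)$. The two scenarios associated with $E\setminus Z$ are $-a^Z$ and $-b^Z$. Hence the function $F$ of the dual instance takes at $E\setminus Z$ the value
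$$d(E\setminus Z)+opt(a^Z)-opt(b^Z)+b^Z(E)-a^Z(E)=F(Z).$$

By Mader's theorem [23], simple graphs with no $K_h$ minor have average degree bounded in terms of $h$. So the cycle matroid of $G$ satisfies our hypothesis with some $\alpha=\alpha_h$.

Its dual satisfies the hypothesis with $\alpha=3$. Indeed, a simple cographic matroid comes from a connected graph, with $n'$ vertices and $m'$ edges say, that has no edge cut of size 1 or 2. Either $n'=1$ or all degrees are at least 3. In both cases the rank $m'-n'+1$ is at least $m'/3$.

The construction therefore gives $K^+\subseteq E\setminus\pi$ in the cycle matroid and $K^-\subseteq\pi$ in its dual. Applying (6) to $Z=\pi\triangle S$ in the first, and then to the complement of the resulting set in the second, proves (i) with $K=K^+\cup K^-$.

***Proof of (ii).*** Given a partition of the edges of a graph into parts $E_i$, the *boundary* $\partial_i$ is the set of vertices incident both to $E_i$ and to another part. The first two steps concern a connected graph $H$ with no $K_h$ minor. The last two construct the graphs to which we apply them.

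*Step 1: dividing a graph with few cycles.* Let $\nu=|E(H)|-|V(H)|+1$, let $D'$ be a nonempty set of edges of $H$, and let $r\ge1$. We compute a partition of $E(H)$ in which each part contains at most $r$ edges of $D'$ and
$$\sum_i|\partial_i|\le c_h\,(\nu+|D'|)/\sqrt r,\qquad\text{where }c_h=O(h^{3/2}). \tag{8}$$

As long as possible, contract a non-loop edge $vv'\notin D'$ whose end $v$ has degree at most 2. A partition of the contracted graph lifts back without changing $\sum_i|\partial_i|$. To lift it, put $vv'$ in the part of the other edge at $v$ or, if there is none, in the part of any edge at $v'$.

Let the final graph have $n'$ vertices and $m'$ edges. Each of its vertices of degree at most 2 is incident to $D'$, so $2m'\ge3n'-4|D'|$. As $n'=m'-\nu+1$, we get $m'\le3\nu+4|D'|$.

We use the following theorem of Alon, Seymour and Thomas [1]. In a graph with $N$ vertices, nonnegative vertex weights and no $K_h$ minor, one can find in polynomial time at most $h^{3/2}\sqrt N$ vertices whose removal leaves no component with more than half of the total weight.

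Given a set of $N>r$ edges of the final graph, subdivide each of them once, which creates no $K_h$ minor. Apply the theorem to the graph they form, with weight 1 on the midpoints and 0 elsewhere. Group the edges by the component of their midpoint; an edge whose midpoint was removed forms a group by itself. Every group has at most $N/2$ edges, so the groups can be merged into two sets of at most $2N/3$ edges. A vertex incident to both sets was removed or is adjacent to a removed midpoint. So there are $O(h^{3/2}\sqrt N)$ such vertices.

Split recursively in this way until all sets have at most $r$ edges. For each $j\ge0$, the split sets with size in $((3/2)^jr,(3/2)^{j+1}r]$ are pairwise disjoint. Their splits add $O(h^{3/2}m'(2/3)^{j/2}/\sqrt r)$ to $\sum_i|\partial_i|$. Summing over $j$ gives (8).

*Step 2: the error caused by a division.* Take any partition of $E(H)$ and any weights $x$. Let $p_i$ be supported on $E_i$, with $\|p_i\|_\infty\le\delta$. Then
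$$\Big|\mathrm{inc}_H\Big(x,\sum_ip_i\Big)-\sum_i\mathrm{inc}_H(x,p_i)\Big|\le4\delta\sum_i|\partial_i|, \tag{9}$$
where the subscript indicates the graph in which spanning trees are taken.

To see this, write $H/W$ for the graph in which a vertex set $W$ is identified to one vertex. Add to $H$ auxiliary edges forming a tree on $W$. If they are heavy enough, no minimum spanning tree uses them. If they are light enough, every minimum spanning tree uses them all. Passing from one case to the other changes at most $|W|$ coordinates, so (3) and its symmetry give
$$|\mathrm{inc}_{H/W}(x,p)-\mathrm{inc}_H(x,p)|\le2|W|\,\|p\|_\infty. \tag{10}$$

Now let $W=\bigcup_i\partial_i$. In $H/W$ every cycle lies within one part. In $H/\partial_i$ every cycle lies within $E_i$ or avoids it. The edges of $E_i$ form the same graph in both. Hence
$$\mathrm{inc}_{H/W}\Big(x,\sum_ip_i\Big)=\sum_i\mathrm{inc}_{H/\partial_i}(x,p_i).$$
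Applying (10) to each term gives (9).

*Step 3: separating the widths.* Edges of width 0 do not affect $\Phi$. We make them singleton parts and assume that $D$ contains none.

Write $a=a^\pi$ and $b=b^\pi$. Let $p^S$ be equal to $d$ on $S\cap\pi$, to $-d$ on $S\setminus\pi$, and to 0 elsewhere. Then $a^{\pi\triangle S}=a+p^S$ and $b^{\pi\triangle S}=b-p^S$. Therefore
$$\Phi(S)=d(S\setminus\pi)-d(S\cap\pi)+A(S)-B(S),$$
where $A(S)=\mathrm{inc}(a,p^S)$ and $B(S)=\mathrm{inc}(b,-p^S)$. The first two terms are additive in $S$, so only $A$ and $B$ matter for (4).

Put $\kappa=\lceil32/\gamma\rceil$. For a shift $\sigma\in\{0,\dots,\kappa-1\}$ and $j\in\mathbb Z$, define
$$\theta_j=2^{\sigma+j\kappa},\qquad D_j=\{e\in D:\theta_j<d_e\le\theta_{j+1}\}.$$
For a fixed edge $e$, the lower thresholds of its class under the $\kappa$ shifts are distinct powers of 2 smaller than $d_e$. They sum to less than $2d_e$. So we can choose $\sigma$ such that
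$$\Lambda:=\sum_j\theta_j|D_j|\le2d(D)/\kappa. \tag{11}$$

For $S\subseteq D$, let $S_j=S\cap D_j$, and add the vectors $p^{S_j}$ in increasing order of $j$. The sum of those added before $p^{S_j}$ has norm $\|\cdot\|_\infty$ at most $\theta_j$. By (3),
$$\Big|A(S)-\sum_jA(S_j)\Big|\le2\Lambda,\qquad\Big|B(S)-\sum_jB(S_j)\Big|\le2\Lambda. \tag{12}$$

*Step 4: one sparse graph for both scenarios.* A minimum spanning tree for $b$ may differ from $\pi$ in very many edges. A small perturbation of $b$ removes this difficulty. Let $b_j$ be obtained from $b$ by subtracting $\theta_j$ on every edge of $\pi$, and let $B_j(S)=\mathrm{inc}(b_j,-p^S)$. By (3),
$$|B_j(S)-B(S)|\le2\theta_j|S|. \tag{13}$$

Let $Y_j$ be a minimum spanning tree for $b_j$, and put $n_j=|Y_j\setminus\pi|$. For $\theta\ge0$ consider
$$g(\theta)=\max_Y\big(b(\pi)-b(Y)-\theta\,|Y\setminus\pi|\big),$$
where $Y$ ranges over the spanning trees. We have $0\le g(\theta)\le g(0)=R(\pi)$, and $Y_j$ attains the maximum at $\theta_j$. Thus
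$$g(\theta_{j-1})-g(\theta_j)\ge(\theta_j-\theta_{j-1})n_j\ge\theta_jn_j/2.$$
Summing over $j$ gives
$$\sum_j\theta_jn_j\le2R(\pi). \tag{14}$$

Fix one of the at most $m$ indices $j$ with $D_j\ne\emptyset$. In $G-D_j$, take a minimum spanning forest $T$ for $a$ that contains $\pi\setminus D_j$. Since $\pi$ is optimal for $a$, Kruskal's algorithm finds one when ties are broken in favor of $\pi$. Likewise take a minimum spanning forest $T'$ of $G-D_j$ for $b_j$ that contains $Y_j\setminus D_j$. Let $H_j=(V,D_j\cup T\cup T')$.

This subgraph of $G$ contains $\pi$. As $|T\setminus\pi|\le|D_j\cap\pi|$ and $|T'\setminus Y_j|\le|D_j|$, it has $\nu\le2|D_j|+n_j$ edges outside $\pi$.

The ends of every edge outside $H_j$ are joined in $T$ by edges that are no heavier for $a$, and in $T'$ by edges that are no heavier for $b_j$. These paths avoid $D_j$. Hence, on subsets of $D_j$, both $A$ and $B_j$ take the same values in $H_j$ as in $G$.

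Apply Step 1 to $H_j$ and $D_j$, and let $\mathcal P_j$ be the partition induced on $D_j$. By (8) and (9), with $\delta=2^\kappa\theta_j$, each of
$$\Big|A(S_j)-\sum_{P\in\mathcal P_j}A(S\cap P)\Big|\quad\text{and}\quad\Big|B_j(S_j)-\sum_{P\in\mathcal P_j}B_j(S\cap P)\Big|$$
is at most $12c_h2^\kappa\,\theta_j(|D_j|+n_j)/\sqrt r$.

Let $\mathcal P=\bigcup_j\mathcal P_j$. The errors in (12) total at most $4\Lambda$. Using (13) for all the sets $S_j$ and $S\cap P$ adds at most $4\Lambda$. By (11) and (14), the left side of (4) is therefore at most
$$8\Lambda+\frac{24c_h2^\kappa}{\sqrt r}\big(\Lambda+2R(\pi)\big)\le\Big(\frac{16}\kappa+\frac{48c_h2^\kappa}{\sqrt r}\Big)\big(d(D)+R(\pi)\big).$$
Taking $r=\lceil(96c_h2^\kappa/\gamma)^2\rceil$ proves (ii). □

Heuristics based on edge exchanges perform well on RST in experiments [12]. Claim (ii) gives a guarantee for their local optima when the exchanges are large enough. Call a spanning tree $\pi$ *$r$-optimal* if no spanning tree $\pi'$ with $|\pi'\setminus\pi|\le r$ has smaller max regret. The argument follows the pattern introduced in [7,24].

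**Proposition 3** *For every $\varepsilon\in(0,1]$ there is $r=h^3\,2^{O(1/\varepsilon)}$ such that, in graphs with no $K_h$ minor, every $r$-optimal tree has max regret at most $(1+\varepsilon)R^*$.*

**Proof.** Take $r$ from Claim (ii) with $\gamma=\varepsilon/6$, and let $\pi$ be $r$-optimal. Then $\pi$ is optimal for $a^\pi$. Otherwise one exchange gives a tree $\pi'$ with $a^\pi(\pi')<l(\pi)$, and Proposition 1(b) with $Z=\pi$ yields $R(\pi')<R(\pi)$. In particular $F(\pi)=R(\pi)$.

Let $|P|\le r$. After one weight changes, a minimum spanning tree can be restored by at most one exchange. So some tree $\pi'$ that is optimal for $a^{\pi\triangle P}$ has $|\pi'\setminus\pi|\le r$. Then $F(\pi\triangle P)\ge R(\pi')\ge R(\pi)$, that is, $\Phi(P)\ge0$.

Apply (4) with $S=D=\pi\triangle\pi^*$. As $d(D)\le2R(\pi)$ by Proposition 1(c), we obtain $R^*-R(\pi)=\Phi(D)\ge-3\gamma R(\pi)$. Thus $R(\pi)\le R^*/(1-\varepsilon/2)\le(1+\varepsilon)R^*$. □

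## 4. Lower bounds in planar graphs

We first check that Proposition 2 cannot be improved to an FPTAS unless P = NP. As in earlier reductions [4,16], we count the components left when the edges of a tree are removed. Independent set is also the starting point in [21].

**Proposition 4** *RST is strongly NP-hard in simple planar graphs, even if all intervals are $[0,1]$ or $[0,0]$.*

**Proof.** Computing the independence number $\alpha(H)$ of a simple connected plane graph $H$ is NP-hard [10]. Take the plane dual of $H$, subdivide each of its edges twice, and double all the resulting edges. Add the vertices of $H$. For each edge $vv'$ of $H$, join both $v$ and $v'$ to the two subdivision vertices of its dual edge. The resulting graph $G$ is planar. Give every edge the interval $[0,1]$. Then $R(\pi)$ is $n$ minus the number of components of $(V,E\setminus\pi)$.

A tree misses a copy of each doubled edge, so all vertices outside $H$ lie in one component. Every other component is a single vertex of $H$ whose edges all belong to $\pi$. Two such vertices are not adjacent in $H$, since $\pi$ would contain a 4-cycle. Conversely, the stars centered at an independent set of $H$ are disjoint and extend to a spanning tree. Hence $R^*=n-1-\alpha(H)$.

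To make $G$ simple, replace one copy of each doubled edge by a path of two edges with intervals $[0,1]$ and $[0,0]$. This changes no value of $opt$ in any scenario, so it preserves $\min F=R^*$. □

For matchings, planarity does not give an approximation scheme at all. A *unique game* has two sets of variables $V_1,V_2$, an alphabet $\{1,\dots,L\}$ with $L\ge2$, and a list of $N$ constraints $(v,z,\sigma)$. Here $v\in V_1$, $z\in V_2$, and $\sigma$ is a permutation of the alphabet. Labels $x_v$ and $y_z$ satisfy the constraint if $\sigma(x_v)=y_z$. The *value* of the game is the largest fraction of constraints that can be satisfied together.

For every $\gamma>0$ and a suitable constant $L$, it is NP-hard to distinguish value at least $1/2-\gamma$ from value at most $\gamma$. This follows from the 2-to-2 Games Theorem, completed in [18]. The Unique Games Conjecture [17] asserts the same with $1-\gamma$ in place of $1/2-\gamma$; a proof is presented in the recent preprint [25].

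**Proposition 5** *In planar bipartite graphs of max degree 3, with polynomially bounded weights, RBPM is NP-hard to approximate within any constant below 4/3. Under the Unique Games Conjecture, the same holds for any constant below 2.*

**Proof.** We (i) encode a unique game as a planar flow problem, (ii) compute its minmax regret, and (iii) turn the flows into matchings.

In the flow problem, a feasible solution is a set of arcs whose outdegree minus indegree is $1$ at each source, $-1$ at each sink and $0$ elsewhere. For an integer potential $\varphi$ on the vertices, let $\tau_e$ be the potential of the head of $e$ minus that of its tail. For any feasible $\pi$, duality for minimum cost flows gives
$$opt(b^\pi)=\max_\varphi\Big(\tau(\pi)-\sum_e(\tau_e-b^\pi_e)^+\Big),$$
where $t^+=\max\{t,0\}$. This is the dualization used for paths in [11]. Hence
$$R(\pi)=\min_\varphi\Big(\sum_{e\in\pi}(u_e-\tau_e)^++\sum_{e\notin\pi}(\tau_e-l_e)^+\Big). \tag{15}$$

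*Step (i).* Put $c_0=2|V_1||V_2|(L-1)$, $Q=\lceil c_0/\gamma\rceil$ and $M=2(c_0+2QN)+1$. Draw $L|V_2|+1$ vertical lines. Name the strips between them $(z,j)$, so that the $L$ strips of each $z\in V_2$ form a consecutive *block*.

For each $v\in V_1$ and each label $i$, draw a directed path, the *route* $(v,i)$, from the first line to the last. Each route has its own horizontal band, and the bands of a given $v$ are consecutive. The vertices of a route lie on the lines at decreasing heights, and each arc crosses one strip.

The route crosses the strips from left to right. After its first crossing of $(z,j)$, it makes $Q$ round trips across this strip for each constraint $(v,z,\sigma)$ with $\sigma(i)=j$. Rightward arcs have interval $[0,1]$ and leftward arcs have interval $[0,0]$. For each $v$, a source on the left has an arc to the start of each route of $v$, and a sink on the right has an arc from each end. These arcs have interval $[0,0]$.

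A *tie of value $c$* consists of $M$ parallel arcs with interval $[c,c+M]$. Add a top vertex to each line, above all bands, and add the following ties:

- value 0, in both directions, between consecutive vertices of each line;
- value 0, from each top vertex to the next top vertex on its left;
- for each block, value 1 from its leftmost top vertex to its rightmost one, and value $-1$ in the opposite direction.

The last ties are drawn above the others, so the digraph is planar.

*Step (ii).* A feasible solution without tie arcs selects one route $(v,x_v)$ for each $v$. An integer potential satisfies $\tau_e\le l_e$ on all ties exactly when it is constant on each line, increases by 1 across one strip $(z,y_z)$ of each block, and does not change across the other strips.

Evaluate the sum in (15) for such a solution and such a potential. The arcs at sources and sinks contribute 0 for the best choice of potentials there. The first crossings contribute $|V_2|(L-1)$ on a selected route and $|V_2|$ on any other route, so $c_0$ in all.

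A round trip contributes 1 if its route is selected or the potential increases across its strip, and 0 otherwise. Thus a constraint contributes $Q$ if it is satisfied and $2Q$ if it is not.

In particular, a solution without tie arcs has max regret less than $M/2$. Tie arcs have width $M$, so by Proposition 1(c) an optimal solution contains none. For such a solution, a potential with $\tau_e>l_e$ on a tie costs at least $M$ in (15), and is not a minimizer. Writing $\omega$ for the value of the game, we obtain
$$R^*=c_0+QN(2-\omega),\qquad\text{with }c_0\le\gamma QN.$$
As $\gamma\to0$, the two hardness statements for unique games give ratios tending to $4/3$ and $2$.

*Step (iii).* Attach a pendant entering arc to each source and a pendant leaving arc to each sink. Replace every nonpendant vertex, of degree $g$ say, by a cylindrical grid with $g$ concentric directed cycles and $g$ radial paths. Each radial path prolongs one incident arc, and is directed inward for an entering arc and outward for a leaving arc.

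Any $k$ entering arcs can be linked to any $k$ leaving arcs, in some order, by vertex-disjoint directed paths of the grid. This follows from Menger's theorem: deleting fewer than $k$ vertices leaves intact one of the $k$ inward paths, one of the $k$ outward paths, and one cycle.

Each grid vertex has at most two entering and two leaving arcs, and the entering ones are consecutive around it. Split it into two adjacent vertices, one receiving the entering arcs and the other the leaving arcs. Forget the orientations, and give all edges created in this step the interval $[0,0]$. The graph obtained is planar and bipartite, with max degree 3.

Its perfect matchings correspond to the arc sets that contain the pendant arcs and have equal indegree and outdegree, at most 1, at each grid vertex. Their restrictions to the original arcs are exactly the feasible flows, so all regrets are preserved. Finally, add 1 to all bounds. This makes them nonnegative and changes no regret, since all perfect matchings have the same size. □

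## 5. Upper bounded treewidth

The algorithms of [8] decompose the interaction graph of an integer program, whose treewidth grows with the max degree. We work on $G$ itself and store tables of partial optimal values, as Zenklusen [27] does for matching interdiction. Scaling by the regret of a midpoint solution is the method of [15]. For RSP, treewidth refers to the underlying undirected graph.

**Proposition 6** *For every fixed $k$, in graphs of treewidth at most $k$ and arbitrary degree, RST is solvable in polynomial time, and RSP and RPM (hence RBPM) have pseudopolynomial algorithms and an FPTAS.*

**Proof.** From a tree decomposition [6] we obtain a rooted binary tree whose leaves are the edges of $G$, with the following property. For each node $t$, the set $E_t$ of edges below $t$ shares a set $\partial_t$ of at most $k+1$ vertices with the other edges. The *profile* of a nonnegative weight vector on $E_t$ is the following table, in which infinite entries are allowed.

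- For RST, it gives for each pair in $\partial_t$ the least $\tau$ such that edges of $E_t$ of weight at most $\tau$ connect the pair.
- For RSP, it gives the distances within $E_t$ between the vertices of $\partial_t$, the origin and the destination.
- For RPM, it gives for each $W\subseteq\partial_t$ the least weight of a matching in $E_t$ covering exactly $W$ and the vertices of $E_t$ outside $\partial_t$.

If $x$ and $x'$ have the same profile, then $opt(x,y)-opt(x',y)$ does not depend on the nonnegative weights $y$ outside $E_t$. For RSP and RPM this difference is 0. For RST, the edges of weight at most $\tau$ under $x$ and under $x'$ induce the same partition of $\partial_t$ into components. Adding a set of outside edges therefore increases both ranks equally, and (1) gives the assertion.

The *signature* of $Z\subseteq E_t$ is the pair of profiles of $a^Z$ and $b^Z$ on $E_t$. If $Z$ and $Z'$ have the same signature, then
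$$F(Z\cup X)-F(Z'\cup X)=F(Z)-F(Z')\qquad\text{for all }X\subseteq E\setminus E_t. \tag{16}$$

We minimize $F$ over the sets that agree with a given set outside a set $E^\circ$ of *free* edges. At a leaf, list the one or two allowed choices. At an inner node, form all unions of one set from each child's list, and keep for each signature one set with the least value of $F$.

By (16) and induction, every allowed $Z\subseteq E_t$ has a listed $Z'$ with $F(Z'\cup X)\le F(Z\cup X)$ for all $X\subseteq E\setminus E_t$. So the list at the root contains a minimizer. The time is polynomial in $|\mathcal I|$ and in the number of signatures.

For RST there are at most $(2m+1)^{k(k+1)}$ signatures at a node. For RSP and RPM the number of entries depends only on $k$, and each entry takes at most $d(E^\circ)+1$ values. Taking $E^\circ=E$ and using Proposition 1 gives the exact algorithms.

For the FPTAS, let $\pi$ be a midpoint solution and $\rho=R(\pi)$. We may assume $\rho>0$. By Proposition 1(c), $\pi^*$ agrees with $\pi$ outside $E^\circ=\{e:d_e\le2\rho\}$, and we restrict the search accordingly.

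Round all bounds down to multiples of $\xi=\varepsilon\rho/(12m)$. This changes every value of $F$ by at most $3m\xi=\varepsilon\rho/4$. In units of $\xi$, the free edges have total width $O(m^2/\varepsilon)$, so the rounded problem is solved in time polynomial in $|\mathcal I|$ and $1/\varepsilon$. Its minimizer $Z$ satisfies $F(Z)\le R^*+\varepsilon\rho/2\le(1+\varepsilon)R^*$ in the original instance. Proposition 1(b) turns $Z$ into the required solution. □

The running time in Proposition 2 is doubly exponential in a polynomial of $1/\varepsilon$, because widths differing by a factor $2^\kappa$ are handled together. We do not know whether time $2^{\mathrm{poly}(1/\varepsilon)}|\mathcal I|^{O(1)}$ is possible, even in planar graphs.
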